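# A Short Derivation of the Mean-Square Performance of Decoupled Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the performance analysis of decoupled adapt-then-combine (D-ATC) diffusion, in which each node runs its own adaptive filter and only the filter outputs are mixed across the network. Fernandez-Bes, Arenas-García, Silva and Azpicueta-Ruiz obtained stability conditions and a steady-state mean-square deviation (MSD) formula for this scheme by energy conservation. We recover these results by writing the error at a node as a sum of orthogonal terms. Its expectation gives mean stability, and Pythagoras' theorem gives the MSD. The resulting identity is exact, so it also shows what the published small step-size approximation leaves out. We prove that the relative error is at most a constant times the largest step size, uniformly in the network, the noise powers and the speed of the target.

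**Index Terms**—Adaptive networks, diffusion, heterogeneous nodes, impulse response, mean-square deviation, tracking.

## I. Introduction

Diffusion networks estimate a common parameter by alternating local adaptation with averaging among neighbors [2]. In the standard schemes, the average is fed back into the next adaptation step. The D-ATC scheme [1], [3] omits this feedback, which suits networks whose nodes differ in step size or update rule.

D-ATC was studied through a transient analysis in [3]. The most direct earlier derivation we know is that of [1, Sec. IV], which treats least-mean-squares (LMS) and normalized LMS (NLMS) nodes with static combiners. Its main result is a steady-state MSD formula for a drifting target [1, Eqs. (49), (50)], together with stability conditions and a convergence rate. The derivation stacks all local and combined errors into one state. It then establishes a weighted variance relation, replaces a random transition matrix by its mean, iterates the relation, and expands the powers of a block matrix. The error due to the replacement is not estimated.

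Without feedback, however, the network is just two linear filters in cascade. Both are familiar. The view of LMS as a fixed filter driven by gradient noise and target motion goes back to Widrow et al. [4], and rigorous treatments of such averaged models include [5] for one filter and [6] for standard diffusion. The combination step is the Friedkin–Johnsen opinion model [7] with time-varying inputs, whose stability criterion [8] and random-walk interpretation [9] are known. We also use a standard trace contraction for a single filter, as in [10]. Our contribution is to join these ideas as follows:

1. We obtain the stability conditions, the rate and the MSD formula from one expansion. The proof needs no stacked state, weighted variance relation or block-matrix powers.
2. We replace the approximation in [1] by an identity and bound its remainder. This bound goes beyond [1] and is not needed to derive the formula.
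3. We correct two details of [1]. Nonnegative combiners need a reachability condition to be stable, and the published formula compares each estimate with the target one step later.

Section II recalls the algorithm, Section III contains the proof and ends with the full statement, and Section IV concludes. The remainder is bounded in the Appendix.

### A. Notation

There are $N$ nodes, and estimates lie in $\mathbb R^M$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the positive semidefinite order, and $\mathbf 1$ for the all-ones vector.

## II. Decoupled Diffusion

Node $k$ observes a regressor $u_k(n)$ and the measurement $d_k(n)=u_k^T(n)w_{\rm o}(n)+v_k(n)$. It updates a local estimate $\psi_k$ and a combined estimate $w_k$:

$$\psi_k(n)=\psi_k(n-1)+\mu_k(n)u_k(n)\big[d_k(n)-u_k^T(n)\psi_k(n-1)\big],\tag{1}$$

$$w_k(n)=c_{kk}\psi_k(n)+\sum_{\ell\ne k}c_{\ell k}w_\ell(n-1).\tag{2}$$

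Here $\mu_k(n)=\mu_k$ at an LMS node and $\mu_k(n)=\mu_k/(\delta+\|u_k(n)\|^2)$ at an NLMS node, with $\mu_k>0$ and $\delta\ge0$. A network may contain both kinds.

The combiners are static, vanish between non-neighbors, and satisfy $\sum_\ell c_{\ell k}=1$. We call them *convex* if they are also nonnegative, and assume this only where stated. The performance measures are

$${\rm MSD}_k(n)=\mathbb E\|w_{\rm o}(n)-w_k(n)\|^2,\qquad {\rm NMSD}(n)=\frac1N\sum_k{\rm MSD}_k(n).$$

## III. Theoretical Analysis

### A. Data model and definitions

**A1)** The target moves as $w_{\rm o}(n)=w_{\rm o}(n-1)+q(n)$. The increments are i.i.d. with mean zero and covariance $Q$, possibly $Q=0$. The initial conditions are square integrable.

**A2)** The law of $u_k(n)$ does not depend on $n$, and $R_k=\mathbb E\{u_k(n)u_k^T(n)\}\succ0$. The noise $v_k(n)$ has mean zero and variance $\sigma_k^2$. The $N$ regressor processes, the $N$ noise processes, the increments and the collection of initial conditions are mutually independent.

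**A3)** Regressors and noises are independent over time.

Assumption A3 expresses the independence hypothesis of [1], where colored regressors are allowed but the new data are treated as independent of the current errors. Under that hypothesis, induction on $n$ shows that the errors at each time have the same law as under A3. We make no claim about the dependence that the hypothesis neglects.

Define the symmetric matrices

$$U_k(n)=\mu_k(n)u_k(n)u_k^T(n),\qquad \bar R_k=\mathbb E\,U_k(n),\qquad A_k=I-\bar R_k,$$

$$S_k=\sigma_k^2\,\mathbb E\{\mu_k^2(n)u_k(n)u_k^T(n)\}.$$

As in [1], these expectations are taken to be finite. For second moments of the unapproximated algorithm we also assume $\mathbb E\|U_k(n)\|^2<\infty$. This is automatic for NLMS and means finite fourth moments for LMS.

Let $P$ be the $N\times N$ matrix with zero diagonal and $P_{k\ell}=c_{\ell k}$ for $\ell\neq k$. We work with the errors

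$$x_k(n)=w_{\rm o}(n+1)-\psi_k(n),\qquad y_k(n)=w_{\rm o}(n+1)-w_k(n).$$

Since $q(n+1)$ is centered and independent of the past, this time shift changes no mean, and

$$\mathbb E\|y_k(n)\|^2={\rm MSD}_k(n)+\operatorname{Tr}Q.\tag{3}$$

### B. Orthogonal expansion of the error

Subtracting (1) and (2) from $w_{\rm o}(n+1)$ gives

$$x_k(n)=A_kx_k(n-1)+q(n+1)-\xi_k(n),\tag{4}$$

$$y_k(n)=c_{kk}x_k(n)+\sum_\ell P_{k\ell}\big[y_\ell(n-1)+q(n+1)\big],\tag{5}$$

where the gradient noise is

$$\xi_k(n)=\mu_k(n)v_k(n)u_k(n)+\big[U_k(n)-\bar R_k\big]x_k(n-1).\tag{6}$$

Both (4) and (5) have constant coefficients. An input to (4) at node $\ell$ reaches $x_\ell$ after $i$ steps with gain $A_\ell^i$. In (5), $x_\ell$ reaches $y_k$ after $t$ steps with scalar gain

$$p_{k\ell}(t)=[P^t]_{k\ell}\,c_{\ell\ell},$$

and the direct input $q$ reaches $y_k$ with gain $[P^{t+1}\mathbf 1]_k$. The impulse responses of the cascade are therefore the symmetric $M\times M$ matrices

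$$G_{k\ell}(j)=\sum_{t=0}^jp_{k\ell}(t)A_\ell^{\,j-t},\qquad H_k(j)=\sum_\ell G_{k\ell}(j)+[P^{j+1}\mathbf 1]_k\,I.\tag{7}$$

By superposition, for $n\ge1$,

$$y_k(n)=z_k(n)+\sum_{j=0}^{n-1}\Big[H_k(j)\,q(n+1-j)-\sum_\ell G_{k\ell}(j)\,\xi_\ell(n-j)\Big],\tag{8}$$

where the initial errors contribute

$$z_k(n)=\sum_\ell\Big([P^n]_{k\ell}\,y_\ell(0)+G_{k\ell}(n-1)A_\ell\,x_\ell(0)\Big).$$

**The terms of (8) are orthogonal.** Reveal the initial conditions and $q(1)$ first. Then, for $n=1,2,\dots$, reveal the pairs $(u_\ell(n),v_\ell(n))$ one node at a time, followed by $q(n+1)$. Each $\xi_\ell(n)$ and each $q(n+1)$ is determined at its turn. By (6) and independence, it has mean zero given everything revealed earlier. It is therefore uncorrelated with the initial errors and with every earlier input.

Finally, put

$$\rho_0=\max\{\rho(P),\|A_1\|,\dots,\|A_N\|\}.$$

For any $s>\rho_0$, the responses (7) are $O((j+1)s^j)$. Hence, for every $r>\rho_0$,

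$$G_{k\ell}(j)=O(r^j),\qquad H_k(j)=O(r^j),\qquad \mathbb E\|z_k(n)\|^2=O(r^{2n}).\tag{9}$$

### C. Mean stability

Call the network *mean stable* if all local and combined mean errors tend to zero for every initialization. Taking expectations in (4) and (8) gives

$$\mathbb E\,x_k(n)=A_k^n\,\mathbb E\,x_k(0),\qquad \mathbb E\,y_k(n)=\mathbb E\,z_k(n).$$

So $\rho_0<1$ is sufficient. It is also necessary: the first identity forces $A_k^n\to0$, and the second, with all $\mathbb E\,x_\ell(0)=0$, forces $P^n\to0$.

Since $R_k\succ0$ and $\mu_k(n)>0$, we have $\bar R_k\succ0$. Moreover, $\bar R_k=\mu_kR_k$ for LMS and $\bar R_k\preceq\mu_kI$ for NLMS. Thus $\|A_k\|<1$ whenever

$$\mu_k<2/\lambda_{\max}(R_k)\quad\text{(LMS)},\qquad \mu_k<2\quad\text{(NLMS)}.\tag{10}$$

For convex combiners, the row sums of $P$ give $\rho(P)\le\max_k(1-c_{kk})$, so positive self-weights suffice. Convexity alone does not: two nodes with $c_{12}=c_{21}=1$ exchange their initial estimates forever. For convex combiners the exact condition is the following (cf. [8]).

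**(R)** From every node, a path along positive entries of $P$, possibly of length zero, leads to a node with positive self-weight.

Indeed, since $c_{\ell\ell}=1-[P\mathbf 1]_\ell$, telescoping gives

$$\sum_{t<n}\sum_\ell p_{k\ell}(t)=1-[P^n\mathbf 1]_k.\tag{11}$$

Under (R), the left side is positive for $n=N$ and every $k$. All row sums of $P^N$ are then below one, so $\rho(P)<1$. If (R) fails at $k$, then $[P^n\mathbf 1]_k=1$ for all $n$.

### D. Mean-square performance

The two terms of (6) are uncorrelated, because $v_k(n)$ is centered and independent of the other factors. Hence $\xi_k(n)$ has covariance $S_k+V_k(n)$, where $V_k(n)\succeq0$ is the covariance of the second term. Pythagoras' theorem applied to (8) gives

$$\mathbb E\|y_k(n)\|^2=\mathbb E\|z_k(n)\|^2+\sum_{j<n}\Big(\operatorname{Tr}[H_k(j)^2Q]+\sum_\ell\operatorname{Tr}\big[G_{k\ell}(j)^2\big(S_\ell+V_\ell(n-j)\big)\big]\Big).$$

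For $\rho_0<r<1$, (3) and (9) turn this into

$${\rm MSD}_k(n)=F_k-\operatorname{Tr}Q+D_k(n)+O(r^{2n}),\tag{12}$$

where

$$\boxed{F_k=\sum_{j=0}^\infty\Big(\operatorname{Tr}[H_k(j)^2Q]+\sum_\ell\operatorname{Tr}[G_{k\ell}(j)^2S_\ell]\Big)}\tag{13}$$

and

$$D_k(n)=\sum_{j<n}\sum_\ell\operatorname{Tr}[G_{k\ell}(j)^2V_\ell(n-j)]\ge0.\tag{14}$$

The approximation in [1] replaces $U_k(n)$ by $\bar R_k$, which deletes the second term of (6). In that averaged model $D_k(n)=0$, and we have proved

$$\mathbb E\|y_k(n)\|^2=F_k+O(r^{2n}).$$

This is the steady-state formula of [1], with its convergence rate $\rho_0^2$.

#### Agreement with the published expression

Only a change of notation is involved. Let

$$\mathcal P=P\otimes I,\quad \mathcal C={\rm diag}\{c_{\ell\ell}I\},\quad \mathcal A={\rm diag}\{A_\ell\},\quad \mathcal S={\rm diag}\{S_\ell\},\quad \mathcal Q=\mathbf 1\mathbf 1^T\otimes Q,$$

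and $X_j=\sum_{t<j}\mathcal P^t\mathcal C\mathcal A^{j-t}$. The $j$th summand of [1, Eq. (50)] is the trace of the $k$th diagonal block of

$$X_j(\mathcal S+\mathcal Q)X_j^T+2\mathcal P^j(\mathcal C\mathcal S+\mathcal Q)X_j^T+\mathcal P^j(\mathcal C\mathcal S\mathcal C+\mathcal Q)(\mathcal P^j)^T.$$

That trace depends only on the symmetric part of this matrix, which is

$$(X_j+\mathcal P^j\mathcal C)\,\mathcal S\,(X_j+\mathcal P^j\mathcal C)^T+(X_j+\mathcal P^j)\,\mathcal Q\,(X_j+\mathcal P^j)^T.$$

The $(k,\ell)$ block of $X_j+\mathcal P^j\mathcal C$ is $G_{k\ell}(j)$. The blocks in row $k$ of $X_j+\mathcal P^j$ sum to $H_k(j)$, because $1-c_{\ell\ell}=[P\mathbf 1]_\ell$. Thus (13) equals [1, Eq. (50)] term by term, and its average over $k$ is [1, Eq. (49)]. The Gaussian NLMS approximations quoted in [1] serve only to evaluate $\bar R_k$ and $S_k$, and can be inserted in (13) in the same way.

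The term $-\operatorname{Tr}Q$ in (12) arises because the recursions [1, Eqs. (22), (23)] are, after reindexing $q$, those of the shifted errors $x_k,y_k$. An exact statement must include it. For example, one noiseless scalar LMS node with $u_1(n)=\pm1$ and $\mu_1=1$ has $w_1(n)=w_{\rm o}(n)$, whereas $F_1=Q$.

#### Summary of the results

Parts (i) and (ii) below have now been proved, and they contain the result of [1]. Part (iii), proved in the Appendix, justifies its approximation.

**Theorem.** *Consider (1)–(2) under the assumptions of Section III-A.*

*(i) The network is mean stable if and only if $\rho_0<1$. For convex combiners and step sizes satisfying (10), this is equivalent to (R).*

*(ii) If $\rho_0<r<1$, the series (13) converges and (12) holds. In the averaged model of [1], $\mathbb E\|y_k(n)\|^2=F_k+O(r^{2n})$.*

*(iii) Suppose the combiners are convex and satisfy (R), and let $\mu_{\max}=\max_\ell\mu_\ell$. There are $\mu_*,C>0$, depending only on the regressor laws and update rules, such that for $\mu_{\max}\le\mu_*$ each ${\rm MSD}_k(n)$ converges and*

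$$|{\rm MSD}_k(\infty)-F_k|\le C\mu_{\max}F_k.$$

*The same relative bound holds between ${\rm NMSD}(\infty)$ and $\frac1N\sum_kF_k$.*

## IV. Conclusions and Future Work

D-ATC is a cascade of two fixed linear filters with orthogonal inputs. Its mean stability and its MSD can therefore be read from the single expansion (8). The published formula is the energy of the impulse responses, weighted by the noise and drift covariances. Its relative error is $O(\mu_{\max})$ however unequal the step sizes are.

Like the analysis in [1], ours is limited to static combiners and relies on the independence hypothesis. Adaptive combiners would make the impulse responses depend on the data, and temporally dependent regressors would correlate the gradient noise. Both cases need further arguments.

## Appendix: Accuracy of the Small Step-Size Approximation

The matrices $\bar R_\ell/\mu_\ell$ and $\mathbb E\{U_\ell^2\}/\mu_\ell^2$ are positive definite and depend only on the regressor law and update rule. Also, $S_\ell$ is $\mu_\ell^2\sigma_\ell^2$ times such a matrix. We can therefore fix $a,b,\kappa>0$, depending only on those data, such that for all $\ell$

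$$\bar R_\ell\succeq a\mu_\ell I,\qquad \mathbb E\{U_\ell^2\}\preceq b^2\mu_\ell^2I,\qquad (\operatorname{Tr}S_\ell)I\preceq\kappa S_\ell.$$

Since $\bar R_\ell^2\preceq\mathbb E\{U_\ell^2\}$, we have $\bar R_\ell\preceq b\mu_\ell I$ and $a\le b$. For $\mu_{\max}\le\mu_*:=a/b^2$, it follows that

$$0\preceq(1-b\mu_\ell)I\preceq A_\ell\preceq(1-a\mu_\ell)I,\qquad \mathbb E\{(I-U_\ell)^2\}\preceq(1-a\mu_\ell)I.\tag{15}$$

Together with (R), this gives $\rho_0<1$.

*One filter.* By (4) and (6), the matrix $K_\ell(n)=\mathbb E\{x_\ell(n)x_\ell^T(n)\}$ satisfies

$$K_\ell(n)=\mathbb E\{(I-U_\ell)K_\ell(n-1)(I-U_\ell)\}+S_\ell+Q.$$

The linear map on the right preserves positive semidefinite matrices and, by (15), multiplies their traces by at most $1-a\mu_\ell$. Iterating shows that $K_\ell(n)$ converges, with $\operatorname{Tr}K_\ell(\infty)\le\operatorname{Tr}(S_\ell+Q)/(a\mu_\ell)$. Hence

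$$V_\ell(n)=\mathbb E\{(U_\ell-\bar R_\ell)K_\ell(n-1)(U_\ell-\bar R_\ell)\}$$

also converges, and

$$\operatorname{Tr}V_\ell(\infty)\le b^2\mu_\ell^2\operatorname{Tr}K_\ell(\infty)\le\frac{b^2}{a}\mu_\ell\operatorname{Tr}(S_\ell+Q).$$

By (9) and dominated convergence, $D_k(n)$ has a limit, and

$$0\le D_k(\infty)\le\frac{b^2}{a}\mu_{\max}\sum_{j,\ell}\|G_{k\ell}(j)\|^2\big(\operatorname{Tr}S_\ell+\operatorname{Tr}Q\big).\tag{16}$$

We compare the two parts of this sum with $F_k$.

*Noise part.* The choice of $\kappa$ gives $\|G\|^2\operatorname{Tr}S_\ell\le\kappa\operatorname{Tr}(G^2S_\ell)$ for symmetric $G$. The terms containing $S_\ell$ therefore sum to at most $\kappa F_k$.

*Drift part.* Fix $k$ and put $\pi_\ell=\sum_tp_{k\ell}(t)\ge0$. By (11), $\sum_\ell\pi_\ell=1$. From (7) and (15), $\|G_{k\ell}(j)\|\le\pi_\ell$ and $\sum_j\|G_{k\ell}(j)\|\le\pi_\ell/(a\mu_\ell)$. Thus

$$\sum_j\|G_{k\ell}(j)\|^2\le\frac{\pi_\ell^2}{a\mu_\ell}.\tag{17}$$

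On the other hand, (7), (11) and (15) give

$$H_k(j)=\sum_\ell\sum_{t\ge0}p_{k\ell}(t)A_\ell^{\max(j-t,0)}\succeq\sum_\ell\pi_\ell(1-b\mu_\ell)^jI.$$

Squaring this lower bound on the eigenvalues and summing the geometric series, we obtain

$$F_k\ge\operatorname{Tr}Q\sum_{\ell,m}\frac{\pi_\ell\pi_m}{b(\mu_\ell+\mu_m)}.\tag{18}$$

The diagonal terms of (18), with (17), show that the terms containing $Q$ in the sum in (16) total at most $(2b/a)F_k$. The full sum in (18) gives $\operatorname{Tr}Q\le2b\mu_{\max}F_k$.

Substituting these bounds into the limit of (12) yields

$$-2b\,\mu_{\max}F_k\;\le\;{\rm MSD}_k(\infty)-F_k\;\le\;\frac{b^2}{a}\Big(\kappa+\frac{2b}{a}\Big)\mu_{\max}F_k.$$

Averaging over $k$ gives the bound for the network and completes the proof of (iii). ∎
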